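\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\sK}{\mathscr K}
\newcommand{\sS}{\mathscr S}
\newcommand{\bx}{\bm x}
\newcommand{\bB}{\mathbf B}
\newcommand{\kB}{k^{(\mathrm B)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}

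\title{An Elementary Proof of the Two-Summing Identity\\
for Brownian Kernel Ladders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed sample, the Brownian kernel ladders of a given depth generate a family
of Gram matrices. Mohammadigohari showed that the least trace of a matrix
dominating this family is the squared two-summing norm of the associated
evaluation operator. We prove this identity, for every depth and every sample, by
expanding one square. A quadratic potential on finite lists of unit vectors is
bounded above, and any list at which it is nearly maximal gives an explicit
dominating matrix of nearly optimal trace. The argument needs no separation,
minimax, or duality theorem, and it treats the infinite family directly. We then
recover the multiplier formula and the finite contact theorem, and show that the
same computation gives convergent upper and lower certificates.
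\end{abstract}

\tableofcontents

\section{Introduction and Main Results}\label{sec:intro}

\subsection{The common-covariance problem}

A Brownian kernel ladder (BKL) is a sequence of reproducing kernel Hilbert spaces
(RKHSs) in which each kernel is an average of Brownian kernels pulled back by unit
vectors of the preceding space \cite{bkl}. When a learner may choose the ladder, a
sample $\bx=(x_1,\ldots,x_n)$ carries a whole family $\sK_L(\bx)$ of depth-$L$
Gram matrices. Mohammadigohari \cite{source} measures the size of this family by
\begin{equation}\label{eq:tau}
\tau_L(\bx):=\min\{\tr N: N\succeq K\text{ for all }K\in\sK_L(\bx)\}.
\end{equation}
The central exact result of that paper \cite[Theorem~3.1]{source} is
\begin{equation}\label{eq:main}
\pi_2(T_{L,\bx})^2=\tau_L(\bx),
\end{equation}
where $T_{L,\bx}$ is the adaptive evaluation operator and $\pi_2$ is the absolutely
two-summing norm. Its multiplier formula, cotype reverse, and contact theorem all
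rest on \eqref{eq:main}, and we therefore call it the main theorem. The inequality
``$\le$'' is immediate. The work lies in producing a dominating matrix from an
inequality about finite sums, and our purpose is to do this by direct computation.

\subsection{Main contributions}

\paragraph{R1: a direct proof of the identity.}
Put $p=\pi_2(T_{L,\bx})^2$ and let $\eps>0$. The proof of Theorem~\ref{thm:main}
shows that, for suitable unit vectors $u_1,\ldots,u_m$, the matrix
\[
N=\Bigl(\frac pn+\eps\Bigr)I+\eps\sum_{j=1}^m\Bigl(u_ju_j^\top-\frac In\Bigr)
\]
dominates every member of $\sK_L(\bx)$. Its trace is $p+n\eps$ whatever the vectors
are, so \eqref{eq:main} follows. The only preparation is Lemma~\ref{lem:support},
a short consequence of the reproducing property.

\paragraph{R2: multipliers and certificates.}
Corollary~\ref{cor:multiplier} and Theorem~\ref{thm:contact} recover the multiplier
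formula, the Gaussian bound, and the contact theorem of \cite{source}. The standard
arguments used there also save one contact and show that the minimiser in
\eqref{eq:tau} is unique. Choosing the vectors $u_j$ greedily gives two-sided
certificates whose gap is of order $m^{-1/2}$ (Proposition~\ref{prop:greedy}). None
of these statements is needed for R1.

\subsection{Relation to previous work}\label{sec:previous}

The proof in \cite[Appendix~B]{source} has four stages. It invokes strong
semidefinite duality for a finite subfamily, converts between dual matrices and
vector sequences, approximates the two-summing norm by finite subfamilies, and
returns to the full family through the finite-intersection property. All four are
absent here.

A shorter route is classical, since \eqref{eq:main} is the Euclidean case of
Pietsch's domination theorem \cite{pietsch,djt}. That theorem gives a probability
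measure $\mu$ on the unit ball with
$\norm{T_{L,\bx}z}^2\le p\int\langle y,z\rangle^2\,d\mu(y)$, and one takes
$N=p\int yy^\top d\mu(y)$. The whole difficulty is then inside the quoted theorem,
which is proved by Hahn--Banach separation \cite[Section~23]{pisier} or by Ky Fan's
lemma, as in the recent extension \cite{ars}. The most economical version we know
specialises that proof to matrices. One separates the convex cone generated by the
matrices $p\,zz^\top-\norm{T_{L,\bx}z}^2I$ from the negative definite cone, checks
that the separating functional is positive, and normalises it. Our entire argument
is comparable in length to that deduction, and it does not need the separation
theorem on which the deduction rests. The usual finite-dimensional proof of
separation also expands a square, but it requires a nearest point in a closed convex
set and then a limit of unit normals. We need neither.

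For finite families, the problem is that of minimum-error quantum state
discrimination \cite{holevo,ykl}. The closest elementary argument is due to Barnett
and Croke \cite{bc}. They start from an exactly optimal measurement, deform it by a
congruence that preserves its normalisation, and inspect the first-order term. This
requires the existence of an optimiser and a deformation within the constraint set,
and an infinite family calls for a further limiting step. Our lists are
unconstrained and need not be optimal.

The potential we use is borrowed from optimisation. A linear reward minus the
squared accumulated constraint violation is the drift-plus-penalty function
\cite{neely}, a relative of the dual subgradient method. The one-step expansion goes
back to Blackwell's approachability theorem \cite{blackwell} and Novikoff's
perceptron bound \cite{novikoff}, and working at a near-maximiser is in the spirit
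of Ekeland \cite{ekeland}. Tropp \cite{tropp} computes Pietsch factorisations by
mirror descent, taking their existence from the classical theorem. Nikolov and Tang
\cite{nt} study minimum-trace enclosing ellipsoids and their duality in
differential privacy.

Thus neither the identity nor quadratic potentials are new. Our contribution is the
observation that, once $uu^\top$ is centred to have trace zero, the two-summing
inequality bounds such a potential and its increment is the required matrix
inequality. We know of no earlier proof of \eqref{eq:main} along these lines.

\subsection{Organisation}

Section~\ref{sec:setup} defines the empirical objects and computes the norm of the
evaluation operator. Section~\ref{sec:identity} proves the main theorem and states
its multiplier form. Section~\ref{sec:cert} treats certification, and
Section~\ref{sec:discussion} discusses scope. The consequences are proved in the
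appendices.

\section{Empirical Ladder Geometry}\label{sec:setup}

\subsection{Notation and conventions}

Matrices are real and of size $n\times n$, and $I$ is the identity. The symbol
$\preceq$ denotes the Loewner order on symmetric matrices. For symmetric $D$ we write
$\fro D^2=\tr D^2$, so that $D\preceq\fro D\,I$. A finite sequence
$z_1,\ldots,z_m\in\R^n$ is \emph{admissible} if $\sum_jz_jz_j^\top\preceq I$. For a
linear map $T$ from $\ell_2^n$ to a normed space,
\begin{equation}\label{eq:pi2}
\pi_2(T)^2:=\sup\Bigl\{\sum_j\norm{Tz_j}^2:(z_j)\text{ admissible}\Bigr\}.
\end{equation}
This definition and those below agree with \cite{source}.

\subsection{Ladders and the evaluation operator}

Let $\cX\subset\R^d$ be compact, and let $\kB(s,t)=\frac12(|s|+|t|-|s-t|)$. We assume
that $\cX$ contains a nonzero point, since otherwise all the objects below are zero.
The space $\cH^{(1)}$ is the RKHS on $\cX$ of $k^{(0)}(x,x')=\langle x,x'\rangle$.
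Given $\cH^{(\ell)}$ and a Borel probability measure $\mu_\ell$ on its unit sphere,
$\cH^{(\ell+1)}$ is the RKHS of
\[
k^{(\ell)}(x,x')=\int\kB\bigl(g(x),g(x')\bigr)\,d\mu_\ell(g).
\]
A \emph{ladder of depth $L\ge2$} is a choice of $\mu_1,\ldots,\mu_{L-1}$. Ladders
exist at every depth, because a point mass at a unit vector produces a nonzero
kernel. Let $\widehat{\mathcal C}_L(f)$ be the infimum of $\norm f_{\cH^{(L)}}$ over
the ladders whose top space contains $f$, and put
$B_L(r)=\{f:\widehat{\mathcal C}_L(f)\le r\}$.

Fix $\bx\in\cX^n$. The family $\sK_L(\bx)$ is the closure of the set of Gram matrices
$[k^{(L-1)}(x_i,x_j)]_{i,j}$ of all depth-$L$ ladders. Further, set
\[
\cA_L(\bx)=\operatorname{cl}\{(f(x_i))_{i=1}^n:f\in B_L(1)\},\quad
h_{L,\bx}(z)=\sup_{a\in\cA_L(\bx)}z^\top a,\quad
S_L(\bx)=\sum_{i=1}^n\norm{x_i}_2^{\,2^{2-L}}.
\]
Let $X_{L,\bx}$ be the span of $\cA_L(\bx)$, normed so that its unit ball is the
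closed absolutely convex hull of $\cA_L(\bx)$. The evaluation operator
$T_{L,\bx}:\ell_2^n\to X_{L,\bx}^*$ sends $z$ to the functional $a\mapsto z^\top a$.

The next lemma is contained in \cite[Section~2]{source}. We prove it directly,
without describing the set $\cA_L(\bx)$.

\begin{lemma}[Norm of an evaluation functional]\label{lem:support}
Every $K\in\sK_L(\bx)$ is positive semidefinite with $\tr K\le S_L(\bx)$, and
\begin{equation}\label{eq:q}
q(z):=\sup_{K\in\sK_L(\bx)}z^\top Kz=h_{L,\bx}(z)^2=\norm{T_{L,\bx}z}^2,
\qquad z\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
By the reproducing property,
$k^{(\ell)}(x,x)=\int|g(x)|\,d\mu_\ell(g)\le k^{(\ell-1)}(x,x)^{1/2}$. Iterating from
$k^{(0)}(x,x)=\norm x_2^2$ gives the trace bound for each ladder. This bound and
positive semidefiniteness pass to the closure.

On the top space of a ladder with Gram matrix $K$, the functional
$f\mapsto\sum_iz_if(x_i)$ is represented by $\sum_iz_ik^{(L-1)}(\cdot,x_i)$, so its
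norm is $(z^\top Kz)^{1/2}$. Taking the infimum over the ladders that contain $f$
gives $|\sum_iz_if(x_i)|\le\widehat{\mathcal C}_L(f)\,q(z)^{1/2}$. Conversely,
$B_L(1)$ contains the unit ball of every top space. Hence
$\sup_{f\in B_L(1)}|\sum_iz_if(x_i)|=q(z)^{1/2}$. The ball $B_L(1)$ is symmetric, and
closures and absolutely convex hulls leave this supremum unchanged. This proves
\eqref{eq:q}.
\end{proof}

\subsection{The common covariance}

Call a symmetric matrix $N$ \emph{feasible} if it dominates every
$K\in\sK_L(\bx)$, or equivalently if
\begin{equation}\label{eq:feasible}
q(u)\le u^\top Nu\qquad\text{for every unit vector }u.
\end{equation}
Such a matrix is automatically positive semidefinite. The matrix $S_L(\bx)I$ is
feasible, and the feasible matrices of trace at most $nS_L(\bx)$ form a closed
bounded set. Thus the minimum in \eqref{eq:tau} is attained. The normalised profile
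is $\Lambda_L(\bx)=(\tau_L(\bx)/S_L(\bx))^{1/2}$, with the value $0$ when
$S_L(\bx)=0$.

\section{Operator Factorisation and Multiplier Geometry}\label{sec:identity}

\subsection{The two-summing identity}

\begin{theorem}[Two-summing identity; {\cite[Theorem~3.1]{source}}]\label{thm:main}
For all $L\ge2$ and all $\bx\in\cX^n$,
\[
\pi_2(T_{L,\bx})^2=\tau_L(\bx).
\]
In particular, $\Lambda_L(\bx)=\pi_2(T_{L,\bx})/S_L(\bx)^{1/2}$ when $S_L(\bx)>0$.
When $S_L(\bx)=0$, the operator $T_{L,\bx}$, its two-summing norm, and
$\Lambda_L(\bx)$ all vanish.
\end{theorem}

\begin{proof}
Put $p=\pi_2(T_{L,\bx})^2$. If $N$ is feasible and $(z_j)$ is admissible, then
\[
\sum_jq(z_j)\le\tr\Bigl(N\sum_jz_jz_j^\top\Bigr)\le\tr N .
\]
Hence $p\le\tau_L(\bx)<\infty$.

For the converse, fix $\eps>0$. To each nonempty finite list $U=(u_1,\ldots,u_m)$ of
unit vectors, with repetitions allowed, attach
\[
D_U=\sum_{j=1}^m\Bigl(u_ju_j^\top-\frac In\Bigr),
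\qquad
\Phi(U)=\sum_{j=1}^m\Bigl(q(u_j)-\frac pn\Bigr)-\frac\eps2\fro{D_U}^2 .
\]
With $c=m/n+\fro{D_U}$, the sequence $(u_j/\sqrt c)$ is admissible, so
$\sum_jq(u_j)\le pc$. Therefore
\[
\Phi(U)\le p\fro{D_U}-\frac\eps2\fro{D_U}^2\le\frac{p^2}{2\eps}.
\]
We may thus choose a list $U$ with $\Phi(U)\ge\sup\Phi-\eps/2$. Write $D=D_U$, and let
$u$ be any unit vector. Since $\tr D=0$,
\begin{equation}\label{eq:square}
\fro{D+uu^\top-I/n}^2=\fro D^2+2u^\top Du+1-\frac1n .
\end{equation}
Appending $u$ to $U$ raises $\Phi$ by at most $\eps/2$. By \eqref{eq:square}, this
says that
\[
q(u)-\frac pn-\eps\,u^\top Du-\frac\eps2\Bigl(1-\frac1n\Bigr)\le\frac\eps2 .
\]
So $N=(p/n+\eps)I+\eps D$ satisfies \eqref{eq:feasible}, and
$\tau_L(\bx)\le\tr N=p+n\eps$. As $\eps$ was arbitrary, $\tau_L(\bx)=p$.

The formula for $\Lambda_L$ is now its definition. If $S_L(\bx)=0$, then $q=0$ by
Lemma~\ref{lem:support}, which gives the last assertion.
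\end{proof}

\begin{remark}[How the potential finds the covariance]
The first term of $\Phi$ rewards directions in which $q$ is large, and the second
penalises departure from isotropy. A nearly optimal list repeats the profitable
directions until the penalty cancels the gain, so its anisotropy $D$ records the
shape of a dominating ellipsoid. Centring fixes the trace of $N$ in advance, and
positivity follows from $q\ge0$. This is why no normalisation or projection is needed.
\end{remark}

\subsection{Multipliers and Gaussian complexity}

Let $\mathfrak P$ be the set of centred Borel probability measures $\nu$ on $\R^n$
with finite second moments and $\int zz^\top d\nu\preceq I$. Let $G$ be a standard
Gaussian vector in $\R^n$.

\begin{corollary}[Multiplier formula; {\cite[Theorems~3.2 and~2.4]{source}}]
\label{cor:multiplier}
For all $L\ge2$, $\bx\in\cX^n$, and $r>0$,
\[
\tau_L(\bx)=\sup_{\nu\in\mathfrak P}\int h_{L,\bx}^2\,d\nu,
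\qquad
\E\sup_{f\in B_L(r)}\frac1n\sum_{i=1}^nG_if(x_i)\le\frac rn\sqrt{\tau_L(\bx)}.
\]
\end{corollary}

The deduction is the one in \cite{source}. We include it in
Appendix~\ref{app:multiplier}.

\section{Finite Certification}\label{sec:cert}

\subsection{Contact certificates}

Let $\sS_{L-1}(\bx)$ be the closure of the set of vectors $(g(x_i))_{i=1}^n$, where
$g$ runs over the unit spheres of all possible spaces $\cH^{(L-1)}$. For $a\in\R^n$,
put $\bB(a)=[\kB(a_i,a_j)]_{i,j}$.

\begin{theorem}[Brownian contacts and uniqueness]\label{thm:contact}
There are an integer $m\le n(n+1)/2$, vectors $z_1,\ldots,z_m\in\R^n$, and
$a_1,\ldots,a_m\in\sS_{L-1}(\bx)$ such that every minimiser $N_*$ in \eqref{eq:tau}
satisfies
\[
\sum_jz_jz_j^\top=I,\qquad
\sum_jz_j^\top\bB(a_j)z_j=\tau_L(\bx),\qquad
N_*z_j=\bB(a_j)z_j\quad(1\le j\le m).
\]
The minimiser is therefore unique and equals $\sum_j\bB(a_j)z_jz_j^\top$. The value in
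\eqref{eq:tau} is unchanged if $\sK_L(\bx)$ is replaced by
$\{\bB(a_1),\ldots,\bB(a_m)\}$.
\end{theorem}

This contains \cite[Theorem~7.1]{source}, where the bound is $n(n+1)/2+1$. The proof
is in Appendix~\ref{app:cert}. Its counting step is the one familiar from John's
ellipsoid theorem (see \cite{gs}), and the formula for $N_*$ is known for finite
families from state discrimination \cite{holevo,ykl,bc}.

\subsection{Greedy brackets}

The vector that increases $\Phi$ the most does not depend on $p$. The list can
therefore be built without knowing $p$. Fix $\eps>0$ and put $D_0=0$. For $k\ge1$, let
$u_k$ maximise $q(u)-\eps\,u^\top D_{k-1}u$ over the unit sphere, call the maximum
$\gamma_k$, and set $D_k=D_{k-1}+u_ku_k^\top-I/n$. The maximum exists because $q$ is
the square of a seminorm and hence continuous.

\begin{proposition}[Two-sided greedy certificate]\label{prop:greedy}
For $m\ge1$, define
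\[
\underline\tau_m=\frac{\sum_{k\le m}q(u_k)}
{\lambda_{\max}\bigl(\sum_{k\le m}u_ku_k^\top\bigr)},
\qquad
\overline\tau_m=n\min_{k\le m}\gamma_k .
\]
Then
\[
\underline\tau_m\le\tau_L(\bx)\le\overline\tau_m
\le\underline\tau_m+\frac n2\Bigl(\eps+\frac{\tau_L(\bx)^2}{m\eps}\Bigr).
\]
If $P>0$ is an upper bound for $\tau_L(\bx)$, the choice $\eps=P/\sqrt m$ gives a gap
of at most $nP/\sqrt m$.
\end{proposition}

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{Exact conclusions.}
Theorem~\ref{thm:main} has the same hypotheses and conclusion as its counterpart in
\cite{source}. Repeated sample points and singular Gram matrices need no separate
treatment. Ladders enter only through Lemma~\ref{lem:support}, so the argument applies
to any nonempty bounded family of positive semidefinite matrices.

\paragraph{Scope.}
The loss $n\eps$ ties the proof to a finite-dimensional Euclidean domain, and we do
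not claim a new proof of Pietsch's theorem for general Banach spaces. The threshold,
graph, random-design, and width results of \cite{source} are separate statements and
are not reproved here.

\paragraph{Computation and an open problem.}
Each greedy step requires a global maximisation over the ladder family.
Proposition~\ref{prop:greedy} bounds the number of steps and says nothing about the
cost of one. Finding a tractable verified relaxation of this maximisation is a form of
the separation problem left open in \cite{source}.

\appendix

\section{Proof of the Multiplier Formula}\label{app:multiplier}

\begin{proof}[Proof of Corollary~\ref{cor:multiplier}]
If $N_*$ is a minimiser in \eqref{eq:tau} and $\nu\in\mathfrak P$, then
\[
\int q\,d\nu\le\tr\Bigl(N_*\int zz^\top d\nu\Bigr)\le\tau_L(\bx).
\]
Conversely, let $z_1,\ldots,z_m$ be admissible and put
$\nu=\frac1{2m}\sum_j(\delta_{\sqrt m z_j}+\delta_{-\sqrt m z_j})$. This law is centred
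with covariance $\sum_jz_jz_j^\top$, so it lies in $\mathfrak P$, and
$\int q\,d\nu=\sum_jq(z_j)$. By Theorem~\ref{thm:main}, the supremum of these sums is
$\tau_L(\bx)$.

Homogeneity of the RKHS norms gives $B_L(r)=rB_L(1)$. The Gaussian average therefore
equals $(r/n)\,\E h_{L,\bx}(G)$, which is at most $(r/n)(\E q(G))^{1/2}$. It remains
to note that the law of $G$ lies in $\mathfrak P$.
\end{proof}

\section{Proofs for Finite Certification}\label{app:cert}

Throughout this appendix, $\tau=\tau_L(\bx)$.

\begin{proof}[Proof of Theorem~\ref{thm:contact}]
We first reduce to the matrices $\bB(a)$, as in \cite[Theorem~4.1]{source}. Taking
$\mu_{L-1}$ to be a point mass and passing to limits shows that
$\bB(a)\in\sK_L(\bx)$ for all $a\in\sS_{L-1}(\bx)$. In particular
$\norm a_1=\tr\bB(a)\le S_L(\bx)$, so $\sS_{L-1}(\bx)$ is compact. The Gram matrix of
every ladder is an average of such matrices. Hence
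\begin{equation}\label{eq:dirac}
q(z)=\max_{a\in\sS_{L-1}(\bx)}z^\top\bB(a)z .
\end{equation}

We next find the vectors. Let $C$ be the convex hull of the compact set
$\{(uu^\top,q(u)):\norm u_2=1\}$. It is a compact subset of the affine space
$\{(Z,s):Z=Z^\top,\ \tr Z=1,\ s\in\R\}$, whose dimension is $d_n=n(n+1)/2$. The
substitution $z_j=\sqrt{n\lambda_j}\,u_j$, with convex weights $\lambda_j$, shows that
$(I/n,t/n)\in C$ exactly when some finite sequence satisfies
\begin{equation}\label{eq:frame}
\sum_jz_jz_j^\top=I,\qquad\sum_jq(z_j)=t .
\end{equation}
By the spectral theorem, any admissible sequence can be extended to satisfy the first
equation, and this does not lower $\sum_jq(z_j)$. By Theorem~\ref{thm:main} and
compactness of $C$, the largest possible $t$ exists and equals $\tau$.

By Carath\'eodory's theorem, $(I/n,\tau/n)$ is a convex combination, with positive
weights, of $m$ affinely independent points $(u_ju_j^\top,q(u_j))$. If $m=d_n+1$, it
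is interior to $C$ in the affine space, and $t$ could be increased. So $m\le d_n$, and
\eqref{eq:frame} holds with $m$ vectors and $t=\tau$.

Finally, choose $a_j$ attaining \eqref{eq:dirac} at $z_j$. For any minimiser $N_*$,
\[
\sum_jz_j^\top\bigl(N_*-\bB(a_j)\bigr)z_j=\tr N_*-\tau=0 .
\]
Each $N_*-\bB(a_j)$ is positive semidefinite, so it annihilates $z_j$. It follows that
$N_*=\sum_jN_*z_jz_j^\top=\sum_j\bB(a_j)z_jz_j^\top$. If $N$ dominates just the
matrices $\bB(a_j)$, then already $\tr N=\sum_jz_j^\top Nz_j\ge\tau$, and $N_*$
achieves equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Rescaling $u_1,\ldots,u_m$ to an admissible sequence gives
$\underline\tau_m\le\pi_2(T_{L,\bx})^2\le\tau$. By the definition of $\gamma_k$, the
matrix $\gamma_kI+\eps D_{k-1}$ is feasible. Its trace is $n\gamma_k$, so
$\tau\le\overline\tau_m$. By \eqref{eq:square},
\[
\gamma_k=q(u_k)-\eps\,u_k^\top D_{k-1}u_k
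\le q(u_k)-\frac\eps2\bigl(\fro{D_k}^2-\fro{D_{k-1}}^2\bigr)+\frac\eps2 .
\]
Sum over $k\le m$ and use $\sum_kq(u_k)\le\underline\tau_m(m/n+\fro{D_m})$ to obtain
\[
\frac mn\,\overline\tau_m
\le\frac mn\,\underline\tau_m+\underline\tau_m\fro{D_m}
-\frac\eps2\fro{D_m}^2+\frac{m\eps}2
\le\frac mn\,\underline\tau_m+\frac{\tau^2}{2\eps}+\frac{m\eps}2 .
\]
Multiplying by $n/m$ gives the stated bound, and substituting $\eps=P/\sqrt m$ gives
the last assertion.
\end{proof}

\end{document}
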